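# Sharp Thresholds for Recovering Social Networks from Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of voting are needed to reconstruct a social network in the independent conversation model, where each agent votes with the majority of its conversations. Fish, Huang and Reyzin showed that $O(n^2\ln(n/\delta))$ rounds recover a network of $n$ agents with error probability $\delta$, provided that conversations and tie-breaks are both fair.

We find the optimal number of rounds, including its leading constant, for every fixed conversation bias and every fixed tie-breaking bias. In each case we give an algorithm that runs in time polynomial in the size of the data, and a matching lower bound for all estimators.

The answer is sensitive to how ties are broken. With fair conversations the threshold is $4\pi^2n^2\ln n$ if the tie-breaking coin is fair, and half of that if the coin has any fixed bias.

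## Introduction

Voters who talk to each other tend to vote alike, so a long voting record carries information about who talks to whom. Voting records are costly to collect, and it is natural to ask how long one must be before it determines the network.

Conitzer [4] proposed a model in which every edge of the network is a conversation with a random outcome, and every agent follows the majority of its conversations. Fish, Huang and Reyzin [8] studied recovery of the network from the votes alone. Their main theorem says that, when all coins are fair, thresholding the sample covariances recovers every graph from $O(n^2\ln(n/\delta))$ rounds. They also observed that biased conversations require exponentially many rounds. To our knowledge these remain the best bounds for the model. They do not say whether a method that uses the whole joint distribution of the votes can do better, or what the true exponent is in the biased case.

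In this paper we settle both questions up to a factor $1+o(1)$. With fair coins, a retuned covariance test is optimal. For most other parameters, the individual voting frequencies reveal the degrees or their parities, and our algorithms use this information to correct the errors of the pairwise tests.

Related questions have been studied for other opinion models. Du, Ha and Solé-Pi [6] find, up to a constant factor, the amount of data needed to recover a random directed graph from voter model trajectories. Their lower bound, like ours, looks for a more likely graph near the true one. Chistikov et al. [3] study PAC learning of networks from threshold dynamics. In both works the learner sees the opinions to which the agents react. Here the conversations are hidden.

Sharp constants are known when each coordinate or pair comes with its own independent measurement. Examples are support recovery in Gaussian noise [2] and the hidden Hamiltonian cycle problem of Bagaria et al. [1]. The form of our threshold (D) below, and the union bound behind its last algorithmic step, follow [1]. Correcting errors from degree parities is decoding of a cycle code, which is known to reduce to matching [7, 9]. Our lower bounds use the standard exponential tilting argument [5] and the second moment method. The main new difficulty is that votes are dependent and their likelihood is #P-hard to compute [4, 8]. We show that on the hardest graphs the likelihood ratio between nearby graphs is nevertheless governed by a few pairwise statistics.

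## Models and results

**Definition (independent conversation model).** *Let $G$ be a simple graph on $n$ labelled vertices. In one round, every edge receives a sign, equal to $+1$ with probability $p$ and to $-1$ otherwise. Every vertex tosses a tie coin, equal to $+1$ with probability $q$ and to $-1$ otherwise. The vote $X_u$ of a vertex $u$ is the sign of the sum of the signs on its edges, or its tie coin if that sum is zero. All signs and coins in all rounds are independent, and only the votes are observed.*

**Definition (sample complexity).** *Let $m^*(n,\delta)$ be the least $m$ for which some estimator, given $m$ rounds, outputs $G$ with probability at least $1-\delta$ for every $G$.*

The parameters $p\in(0,1)$ and $q\in[0,1]$ are fixed and known. Negating all signs and coins lets us assume $p\ge 1/2$. We let $n\to\infty$ and allow $\delta\in(0,\delta_0]$ to depend on $n$ arbitrarily, where $\delta_0<1$ is any constant.

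**Result 1.** *For $p=1/2$ we have $m^*(n,\delta)=(1+o(1))\,m_0$, where*

$$m_0=2\pi^2n^2\ln(n^2/\delta)\qquad\text{if } q=1/2,\tag{A}$$

$$m_0=\tfrac{2}{3}\pi^2n^2\ln(n^3/\delta)\qquad\text{if } q\ne1/2.\tag{B}$$

*(See **Theorem 2** and **Theorem 6**.)*

Thus a biased tie coin saves a factor of two for constant $\delta$, and a factor approaching three for very small $\delta$.

For $p>1/2$, let $\tau_d$ be the probability that a vertex of degree $d$ votes $-1$, and put

$$\tau_*=\min(\tau_{n-2},\tau_{n-3}),\qquad \lambda=\frac1{4p(1-p)},\qquad I_i(y)=y\ln\frac{y}{\lambda^i}-y+\lambda^i\quad(i=0,1).$$

On $(1,\lambda)$ the ratio $I_1/I_0$ decreases from $\infty$ to $0$. Let $y_*$ be the point where it equals $\ln(n^2/\delta)/\ln(n/\delta)$. This value lies in $[1,2]$, so $y_*$ stays in a compact subinterval of $(1,\lambda)$.

**Result 2.** *For $p>1/2$ we have $m^*(n,\delta)=(1+o(1))\,m_0$, where*

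$$m_0=\frac{\ln(n/\delta)}{I_0(y_*)\,\tau_*^2}=\frac{\ln(n^2/\delta)}{I_1(y_*)\,\tau_*^2}\qquad\text{if } q\in\{1/2,p\},\tag{C}$$

$$m_0=\frac{\ln(n^2/\delta)}{2(\sqrt\lambda-1)^2\,\tau_*^2}\qquad\text{if } q\notin\{1/2,p\}.\tag{D}$$

*In both cases $m^*(n,\delta)=\Theta(n\lambda^n\ln(n/\delta))$. (See **Theorem 4** and **Theorem 6**.)*

The exponential lower bound in [8] comes from waiting for the first $-1$ vote, which takes $\lambda^{n/2+o(n)}$ rounds. The true exponent is twice as large.

For fixed $\delta$, the leading term of $m_0$ does not depend on $\delta$. All four thresholds are therefore sharp: the optimal worst-case success probability tends to $0$ below them and to $1$ above them.

Our algorithms take a number of real arithmetic operations polynomial in $n$ and $m$. They use two classical facts. Given arbitrary real weights on the pairs of a vertex set, one can find in strongly polynomial time a maximum-weight simple graph with prescribed degree parities (a $T$-join), or with prescribed degrees (a $b$-factor) [10, Chapters 29 and 33].

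Throughout, $r=1-p$ and $\mu=2/(\pi n)$. We write $Y_u$ for the indicator of $X_u=-1$, and $\tilde X_u=X_u-\mathbb EX_u$. For a pair $e$ we set $\sigma_e=-1$ if $e$ is an edge of $G$, and $\sigma_e=+1$ otherwise. Asymptotic notation is uniform in $\delta$ and in the graphs, pairs and outcomes under discussion.

## Fair conversations

We begin with the covariance formula of [8, Lemma 3], in a form that serves for all $p$. Let $\beta_d$ be the probability that a given edge is pivotal for an endpoint of degree $d$, meaning that flipping its sign changes that vertex's vote. We write $\beta_u$ and $\tau_u$ for the values at the degree of $u$. Put $t_j=\binom{2j}{j}(pr)^j$ and $\rho=p(1-q)+rq$.

**Observation 1.** *Non-adjacent vertices vote independently. If $uv$ is an edge, then $\operatorname{Cov}(Y_u,Y_v)=pr\beta_u\beta_v$. Moreover, $\beta_{2j+1}=t_j$ and $\beta_{2j}=\rho t_j/(2pr)$.*

The covariance follows by conditioning on the sign of $uv$. At odd degree, an edge is pivotal when the other signs sum to $0$. At even degree, it is pivotal when they sum to $\pm1$ and the tie coin has the opposite sign. This gives the two formulas.

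For $p=1/2$ we get $\beta_d=t_{\lfloor d/2\rfloor}\sim\sqrt{2/(\pi d)}$. Wallis' inequality $t_j^2\ge 1/(\pi(j+\frac12))$ then shows that

$$c_{uv}:=\operatorname{Cov}(X_u,X_v)=\beta_u\beta_v\ge\mu\qquad\text{for every edge }uv.\tag{1}$$

### Algorithms for $p=1/2$

**Theorem 2.** *Let $p=1/2$ and fix $\eta>0$. For large $n$, a polynomial-time algorithm recovers every $G$ with probability at least $1-\delta$ from $m\ge(1+\eta)m_0$ rounds.*

In case (B), knowing the degree parities forces errors to come in cycles. So we first bound the probability that several pairs mislead us at once. Let $\tilde C_{uv}$ be the average of $\tilde X_u\tilde X_v$ over the $m$ rounds.

**Lemma 3.** *Fix $\ell$. Let $F$ be a set of $\ell$ pairs such that any two vertices covered by $F$ have covariance at most $2n^{-1/4}$. Then*

$$\mathbb P\Big(\sum_{e\in F}\sigma_e(\tilde C_e-\mu/2)\ge-\ell n^{-1.8}\Big)\le\exp\big(-(1-o(1))\,\ell m\mu^2/8\big).$$

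*Proof.* Let $V=\sum_{uv\in F}\sigma_{uv}\tilde X_u\tilde X_v$, so that $|V|\le4\ell$. By (1), every edge of $G$ between two covered vertices has an endpoint with $\beta_u\le\sqrt2\,n^{-1/8}$. Let that endpoint use an independent copy of the edge's sign. The covered vertices then vote independently, with unchanged marginals. Making the replacements one at a time shows that the probability that any vote changes is $O(n^{-1/8})$. For independent votes $\mathbb EV^2\le\ell$, so for the true votes $\mathbb EV^2\le\ell+o(1)$.

By (1), the sum in the statement has mean at most $-\ell\mu/2$. The event therefore requires the average of $m$ copies of $V$ to exceed its mean by $(1-o(1))\ell\mu/2$. Bernstein's inequality gives the bound. □

*Proof of Theorem 2.* In case (A) every vote has mean zero. We use the covariance test of [8] with a new cutoff: declare $uv$ an edge when $\tilde C_{uv}>\mu/2$. By (1) and Hoeffding's inequality, the error probability is at most $\binom n2e^{-m\mu^2/8}\le\delta$.

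In case (B), let $\bar X_u$ be the sample mean, and let $\hat C_{uv}$ be the average of $X_uX_v$ minus $\bar X_u\bar X_v$. By Hoeffding's inequality, with probability $1-o(\delta)$ all $\bar X_u$ and $\tilde C_{uv}$ are within $n^{-0.9}$ of their means. We work on this event. On it,

$$|\hat C_{uv}-\tilde C_{uv}|=|\bar X_u-\mathbb EX_u|\,|\bar X_v-\mathbb EX_v|\le n^{-1.8}.$$

*Step 1: parities.* We have $\mathbb EX_u=0$ at odd degree. At degree $2j$ we have $|\mathbb EX_u|=|2q-1|t_j\ge|2q-1|\sqrt\mu$. Comparing $|\bar X_u|$ with $n^{-0.8}$ therefore gives the parity of every degree.

*Step 2: easy pairs.* Let $S$ be the set of vertices $u$ with $\hat C_{uv}\le n^{-1/4}$ for all $v\ne u$. If $u\notin S$, then $\beta_u\ge n^{-1/4}/2$, so every edge at $u$ has covariance $\Omega(n^{-3/4})$. Comparing $\hat C_{uv}$ with $n^{-0.8}$ correctly decides every pair not contained in $S$. We now know the degree parities of $G[S]$.

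*Step 3: decoding.* Among the graphs on $S$ with these parities, output one of maximum weight, where the pair $e$ has weight $\hat C_e-\mu/2$.

Suppose the output is not $G[S]$. Its symmetric difference with $G[S]$ has even degrees, so it is an edge-disjoint union of cycles. By maximality, one of these cycles $F$ satisfies

$$\sum_{e\in F}\sigma_e(\hat C_e-\mu/2)\ge0.$$

Let $\ell_0=3+\lceil4/\eta\rceil$. A cycle of length at least $2\ell_0$ can be cut into paths with lengths in $[\ell_0,2\ell_0)$. So the inequality holds for a cycle of length less than $2\ell_0$, or for one such path. This cycle or path lies in $S$, so it satisfies the hypothesis of Lemma 3, and the event of that lemma occurs.

That hypothesis depends only on $G$, so we may take a union bound over all cycles and paths that satisfy it. Since $m\mu^2/8\ge\frac{1+\eta}3\ln(n^3/\delta)$, each one of length $\ell\ge3$ contributes at most $\delta n^{-(1+\eta/2)\ell}$. The total is at most

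$$\delta\sum_{3\le\ell<2\ell_0}n^{-\eta\ell/2}+\delta\sum_{\ell_0\le\ell<2\ell_0}n^{1-\eta\ell/2}=o(\delta).\qquad\square$$

## Biased conversations

When $p>1/2$, a vertex of high degree rarely votes $-1$. Rounds in which two such vertices both vote $-1$ are far rarer still. By the time we have seen enough of them, we know each $\tau_u$ very accurately.

### Algorithms for $p>1/2$

**Theorem 4.** *Let $p>1/2$ and fix $\eta>0$. For large $n$, an algorithm running in time polynomial in $n$ and $m$ recovers every $G$ with probability at least $1-\delta$ from $m\ge(1+\eta)m_0$ rounds.*

We need to know when $\tau_u$ determines the degree of $u$. Call two degrees *twins* if $q=1/2$ and they are $2j-1$ and $2j$, or if $q=p$ and they are $2j$ and $2j+1$. There are no twins in case (D).

**Lemma 5.** *Let $p>1/2$.*

*(a) For $d\ge1$, $\tau_d=\Theta(\lambda^{-d/2}d^{-1/2})$. As $d\to\infty$, $\tau_{d+2}/\tau_d\to1/\lambda$ and $pr\beta_d^2/\tau_d^2\to\lambda-1$.*

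*(b) Let $d\ne d'$ both be $n-O(1)$. If they are twins, then $\tau_d=\tau_{d'}$ and $\beta_d/\beta_{d'}=1+O(1/n)$. Otherwise $|\tau_d-\tau_{d'}|=\Omega(\tau_*/n)$.*

*(c) For distinct vertices $u,v,w$, $\mathbb EY_uY_vY_w\le r^{-6}\tau_u\tau_v\tau_w$.*

*Proof.* Put $\epsilon=p-1/2$. Adding an edge to $2j-1$ others can change the vote only by creating a tie. Given a tie, the first $2j-1$ signs have a negative majority with probability $1/2$. Also, at even degree a tie coin of bias $p$ acts exactly like one more edge. Hence

$$\tau_{2j}=\tau_{2j-1}+(\tfrac12-q)t_j,\qquad \tau_{2j+1}=\tau_{2j-1}-\epsilon t_j.\tag{2}$$

We have $t_{j+1}/t_j=\lambda^{-1}\big(1-\frac1{2j+2}\big)$ and $1-1/\lambda=4\epsilon^2$. Since $\tau_d\to0$, (2) gives

$$\tau_{2j-1}=\epsilon\sum_{i\ge j}t_i\sim\frac{t_j}{4\epsilon},\qquad \tau_{2j}\sim\frac{\rho t_j}{2\epsilon}.$$

By Observation 1, $\beta_d/\tau_d\to\epsilon/(pr)$ along both parities. As $\epsilon^2/(pr)=\lambda-1$ and $t_j=\Theta(\lambda^{-j}j^{-1/2})$, part (a) follows.

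Part (a) gives (b) for degrees of equal parity. Otherwise write the degrees as $2j$ and $2j-1+2i$, with $i$ bounded. By (2),

$$\frac{\tau_{2j}-\tau_{2j-1+2i}}{t_j}=\frac12-q+\epsilon\sum_{l=0}^{i-1}\frac{t_{j+l}}{t_j},$$

where for $i<0$ the sum means $-\sum_{l=i}^{-1}$. This equals $1/2-q$ for $i=0$ and $p-q$ for $i=1$, and these vanish exactly for twins.

For other $i$, use $t_{j+l}/t_j=\lambda^{-l}\big(1-\frac l{2j}+O(j^{-2})\big)$. The right side becomes $a_0+a_1/j+O(j^{-2})$, where $a_0$ does not depend on $j$ and $a_1=-\frac\epsilon2\sum_l|l|\lambda^{-l}\ne0$. Its absolute value is therefore $\Omega(1/n)$, while $t_j=\Theta(\tau_*)$. For twins, Observation 1 gives $\beta_{2j}=\beta_{2j+1}$ if $q=p$, and $\beta_{2j}=(1-\frac1{2j})\beta_{2j-1}$ if $q=1/2$.

For (c), condition on the signs of the edges among $u,v,w$. The three votes become independent. At most two signs at $u$ have been fixed, so $Y_u$ has conditional mean at most $\tau_u/r^2$, and likewise for $v$ and $w$. □

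By (a), for large $n$ we have $\tau_*=\min_{1\le d\le n-2}\tau_d$ and $\tau_*^{-2}=\Theta(n\lambda^n)$. Also, every nonzero $\tau_u$ is $\Omega(\tau_*)$.

*Proof of Theorem 4.* Note that $m\tau_*^2=\Omega(\ln(n/\delta))$. Let $K$ be a large constant.

*Step 1: marginals.* Let $\hat\tau_u$ be the average of $Y_u$ over the first $\lceil m/n\rceil$ rounds. By the Chernoff bound, $|\hat\tau_u-\tau_u|\le n^{-2}\tau_u$ for all $u$, except with probability $2n\exp(-\Omega(m\tau_*/n^5))=o(\delta)$. Fix such an outcome of these rounds. From now on we use the other $m'=(1-o(1))m$ rounds.

A vertex with $\hat\tau_u=0$ is isolated. A vertex with $0<\hat\tau_u\le K\tau_*$ has degree at least $n-K'$, for a constant $K'$. By Lemma 5(b), rounding its $\hat\tau_u$ to the nearest of $\tau_{n-K'},\dots,\tau_{n-1}$ gives $\tau_u$ exactly. If only the degree $n-1$ has this value, we join $u$ to every other vertex. Let $S$ consist of the remaining vertices with $0<\hat\tau_u\le K\tau_*$. They satisfy $\tau_*\le\tau_u\le2K\tau_*$.

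*Step 2: easy pairs.* An undecided pair $uv$ not contained in $S$ has $\tau_u\tau_v=\Omega(K\tau_*^2)$, with an implied constant independent of $K$. For a non-edge, $\mathbb EY_uY_v=\tau_u\tau_v$. For an edge, $\mathbb EY_uY_v\ge(1+c)\tau_u\tau_v$, where $c=\inf_{d\ge1}pr\beta_d^2/\tau_d^2>0$. We compare the average of $Y_uY_v$ with $(1+c/2)\hat\tau_u\hat\tau_v$. This errs with probability $\exp(-\Omega(Km\tau_*^2))$, which is at most $(\delta/n)^3$ for large $K$.

*Step 3: pairs in $S$.* Let $H$ be the complement of $G[S]$, so that $|H|\le K'n/2$. For $e=uv\subseteq S$, let $N_e$ count the rounds in which $u$ and $v$ vote $-1$ and all other vertices of $S$ vote $+1$. Put $M_e=m'\tau_u\tau_v\ge m'\tau_*^2$. The $N_e$ are multinomial counts. By Lemma 5(a) and (c),

$$\mathbb EN_e=(1+o(1))M_e\quad\text{for }e\in H,\qquad \mathbb EN_e=(\lambda+o(1))M_e\quad\text{for }e\notin H.$$

In case (C), declare $e$ an edge when $N_e>y_*M_e$. By the Chernoff bound, the probability of any error is at most

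$$K'n\,e^{-(1-o(1))m\tau_*^2I_0(y_*)}+n^2e^{-(1-o(1))m\tau_*^2I_1(y_*)}=o(\delta).$$

In case (D), Step 1 determines the degrees of the vertices of $S$. After Step 2 we therefore know the degrees of $H$. Give $e$ the weight $w_e=N_e\ln\lambda-(\lambda-1)M_e$, and estimate $H$ by a minimum-weight graph on $S$ with these degrees.

Consider a graph $H'\ne H$ with the same degrees. Then $j=|H\setminus H'|=|H'\setminus H|$ is at least $2$. Multinomial counts satisfy $\mathbb E\exp(\sum h_eN_e)\le\exp(\sum(e^{h_e}-1)\mathbb EN_e)$. Therefore

$$\mathbb P\big(w(H')\le w(H)\big)\le\mathbb Ee^{(w(H)-w(H'))/2}\le\exp\Big(-\frac{(\sqrt\lambda-1)^2-o(1)}2\sum_{e\in H\triangle H'}M_e\Big)\le\Big(\frac{\sqrt\delta}{n}\Big)^{(1+\eta/2)j}.$$

Such an $H'$ arises by deleting $j$ edges of $H$ and pairing up their $2j$ ends anew. There are at most $\binom{|H|}{j}2^jj!\le(K'n)^j$ ways to do this. Summing over $j\ge2$ gives error probability $o(\delta)$. □

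## Lower bounds

We now show that no estimator, efficient or not, improves on these algorithms.

**Theorem 6.** *Fix $\eta\in(0,1)$. In each of the cases (A)–(D), for large $n$, every estimator that uses $m\le(1-\eta)m_0$ rounds errs with probability greater than $\delta$ on some graph.*

In each case we draw $G$ from a prior and specify some *moves*. A move is a set $F$ of at most four pairs such that $G\triangle F$ is also in the support of the prior. We will show that, with probability greater than $\delta$, some move increases the posterior probability.

For $p=1/2$, fix a set $S$ of $k=\lfloor n/\ln n\rfloor$ vertices. Every pair not contained in $S$ is an edge, and $G[S]$ is uniformly random.

* In case (A), a move is one pair in $S$.
* In case (B), a move is the three pairs of a triple in $S$.

For $p>1/2$, fix disjoint sets $S_1,S_2$ of size $k=2\lfloor n/4\rfloor$, and let $S=S_1\cup S_2$. The complement of $G$ is $H_0\cup H$, where $H$ is a random matching between $S_1$ and $S_2$. The fixed graph $H_0$ is either empty, or consists of a perfect matching of $S_1$ and a perfect matching of $S_2$.

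* In case (C), $H$ ranges over all matchings, with probability proportional to $z^{|H|}$, where $z=n^{\eta-1}$. We choose $H_0$ so that the two possible degrees in $S$ are $n-2$ and its twin. A move is one pair of $H$.
* In case (D), $H$ is a uniform perfect matching. We choose $H_0$ so that the common degree in $S$, which is $n-2$ or $n-3$, attains $\tau_*$. A move is the four pairs that exchange the partners of two vertices of $S_1$.

In case (C), $\tau_d$ is non-increasing by (2). So in both biased cases, every $u\in S$ has $\tau_u=\tau_*$.

### The likelihood ratio of a move

Fix $G$ in the support of the prior. Expectations are under $G$ unless stated otherwise. For a pair $e=uv\subseteq S$ and $i\in\{0,1\}$, we use the following notation.

| | $p=1/2$ | $p>1/2$ |
|---|---|---|
| $\kappa$ | $\mu^2$ | $\tau_*^2$ |
| $Z_e$ | $\mu\tilde X_u\tilde X_v$ | $Y_uY_v$ |
| $g_e$ | $Z_e-\kappa/2$ | $Z_e\ln\lambda-(\lambda-1)\kappa$ |
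| $\Lambda_i(h)$ | $ih+h^2/2$ | $\lambda^i(e^h-1)$ |
| $I_i(y)$ | $(y-i)^2/2$ | $y\ln(y/\lambda^i)-y+\lambda^i$ |

In both columns $I_i$ is the Legendre transform of $\Lambda_i$. The function $I_0-I_1$ is affine, and $g_e=\kappa\,(I_0-I_1)(Z_e/\kappa)$. A subscript $e$ in place of $i$ means $i=1$ if $e$ is an edge, and $i=0$ otherwise.

We first show that the $Z_e$ behave almost independently. Let $\psi_e(h)=\ln\mathbb Ee^{hZ_e}$.

**Lemma 7.** *For any set $F$ of at most eight pairs in $S$ and bounded numbers $h_e$,*

$$\ln\mathbb E\exp\Big(\sum_{e\in F}h_eZ_e\Big)=\sum_{e\in F}\psi_e(h_e)+O(\kappa/n),\qquad \psi_e(h_e)=\kappa\big(\Lambda_e(h_e)+o(1)\big).$$

*Proof.* Let $T=\sum h_eZ_e$, and suppose first that $p=1/2$. All degrees are $(1-o(1))n$. So $\mathbb EZ_e$ is $(1+o(1))\kappa$ for an edge and $0$ for a non-edge, and $\mathbb EZ_e^2=(1+o(1))\kappa$. Since $|T|=O(\mu)$,

$$\ln\mathbb Ee^T=\mathbb ET+\tfrac12\mathbb ET^2+O(\mu^3).$$

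It remains to check that $\mathbb EZ_eZ_f=O(\kappa/n)$ for $e\neq f$. Condition on the signs of the edges among the vertices of $e$ and $f$. Their votes become independent, and each $\tilde X_u$ has conditional mean $O(n^{-1/2})$. At least two vertices appear exactly once in the product, which gives the bound.

For $p>1/2$, expand $e^T=\prod_e(1+(e^{h_e}-1)Z_e)$. Two distinct pairs cover at least three vertices, so Lemma 5(c) gives

$$\mathbb Ee^T=1+\sum_e(e^{h_e}-1)\mathbb EZ_e+O(\tau_*^3).$$

By Lemma 5(a), $\mathbb EZ_e$ is $(\lambda+o(1))\kappa$ for an edge and $\kappa$ for a non-edge. Taking logarithms finishes the proof. □

Now fix a move $F$. Let $P$ and $P'$ be the laws of one round of votes under $G$ and $G\triangle F$, and put

$$g=\sum_{e\in F}\sigma_eg_e,\qquad R=\ln\frac{P'}{P}-g.$$

The next lemma is the key step. It says that the full vector of votes reveals almost nothing about the move beyond $g$.

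**Lemma 8.** *Both $P$ and $P'$ have full support, and $|R|=O(n^2)$. Moreover, there is a set $\mathcal B$ of outcomes with $P(\mathcal B)+P'(\mathcal B)=O(\kappa n^{-5})$, such that $R=o(1)$ outside $\mathcal B$ and $\mathbb E[R^2;\mathcal B^c]=o(\kappa)$.*

*Proof.* Let $x\in\{\pm1\}^n$ have a fraction $a$ of $+1$ entries and a fraction $b=1-a$ of $-1$ entries. Give an edge $uv$ the sign $x_u$ if $x_u=x_v$, and an independent sign of mean $b-a$ otherwise. In either graph all degrees are at least $0.9n$. So the sum of the signs at $u$, multiplied by $x_u$, has mean at least $(a^2+b^2)n-0.1n\ge0.4n$. By Hoeffding's inequality and a union bound, some choice of signs produces $x$ without ties. Thus $P(x),P'(x)\ge r^{n^2}$, which proves the first assertion.

*The case $p>1/2$.* Each $\tau_u$ is $\Theta(\tau_*)$ and is the same in both graphs. Let $\mathcal B$ be the set of outcomes with at least three $-1$ votes. By Lemma 5(c), it has probability $O(n^3\tau_*^3)$ under both laws. For the other outcomes, the Bonferroni inequalities give the following.

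* The outcome with no $-1$ vote has probability $1-\sum_u\tau_u+O(n^2\kappa)$ under both laws. There $R=O(n^2\kappa)$.
* The outcome where only $u$ votes $-1$ has probability $(1+O(n\tau_*))\tau_u$ under both laws. There $R=O(n\tau_*)$.
* The outcome where exactly $u$ and $v$ vote $-1$ has, under each law, probability $1+O(n\tau_*)$ times the mean of $Y_uY_v$ under that law. If $uv\in F$, the ratio of these means is $\lambda^{\sigma_{uv}}+o(1)$, so $R=o(1)$. For the $O(n)$ other pairs that share a vertex with $F$, Lemma 5(b) gives $R=O(1/n)$. For all remaining pairs $R=O(n\tau_*)$.

Since $\tau_*$ is exponentially small, summing gives $\mathbb E[R^2;\mathcal B^c]=o(\kappa)$.

*The case $p=1/2$.* Let $U$ be the set of two or three vertices covered by $F$. We reveal enough randomness to determine the votes outside $U$, while leaving most signs at $U$ hidden.

First reveal the signs of all edges disjoint from $U$, and the tie coins outside $U$. Call a vertex outside $U$ *close* if its revealed signs have a sum in $[-3,3]$. Then reveal the signs between $U$ and the close vertices. Let $\omega$ denote everything revealed. It has the same law for both graphs, and it determines all votes outside $U$. Given $\omega$, the hidden signs are independent and fair.

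For $u\in U$, let $b_u$ be the sum of the revealed signs at $u$. Call $\omega$ *good* if at most $n^{2/3}$ vertices are close and $|b_u|\le n^{2/5}$ for all $u\in U$.

Any $60$ given vertices are all close with probability $O(n^{-30})$, because their revealed sums are independent given the signs among them. Apply Markov's inequality to the number of $60$-sets of close vertices. More than $n^{2/3}$ vertices are then close with probability $O(n^{30}/n^{40})$. When at most $n^{2/3}$ are close, Hoeffding's inequality shows that $|b_u|>n^{2/5}$ has probability $\exp(-\Omega(n^{2/15}))$. So $\mathbb P(\text{bad})=O(n^{-10})$.

Fix a good $\omega$. Let $\phi(s)$ be the sign of $s$, with $\phi(0)=2q-1$. Let $\Sigma_\nu$ be a sum of $\nu$ independent fair signs. The conditional mean of $X_u$ is

$$\alpha_u=\mathbb E\phi(b_u+\Sigma_\nu)=o(1),$$

where $\nu=(1-o(1))n$ is the number of hidden signs at $u$.

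By the local limit theorem, a hidden edge at $u$ is pivotal for $u$ with conditional probability $(1+o(1))\sqrt\mu$. So two vertices of $U$ have conditional covariance $(1+o(1))\mu$ if they are adjacent, and $0$ otherwise. If $|U|=3$, their mixed third central moment is $O(n^{-3/2})$. Indeed, fixing the signs inside $U$ makes the three votes independent and moves each mean by $O(n^{-1/2})$. Expanding $2^{-|U|}\mathbb E\big[\prod_{u\in U}(1+x_uX_u)\mid\omega\big]$ about the means gives

$$P(x_U\mid\omega)=2^{-|U|}\Big(\prod_{u\in U}(1+\alpha_ux_u)+\mu\sum_{uv\in G[U]}x_ux_v+o(\mu)\Big).\tag{3}$$

The same formula holds for $G\triangle F$, with its own means and edges.

We claim that the move changes each $\alpha_u$ by $o(\mu)$. It changes $\nu$ by $\pm1$ in case (A), and by $0$ or $\pm2$ in case (B). Increasing $\nu$ by $1$ or by $2$ changes the mean by $\mathbb E\chi(b_u+\Sigma_\nu)$, where, respectively,

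$$\chi(s)=\tfrac12\big(\phi(s+1)-2\phi(s)+\phi(s-1)\big)\quad\text{or}\quad\chi(s)=\tfrac14\big(\phi(s+2)-2\phi(s)+\phi(s-2)\big).$$

Both functions are supported on $|s|\le2$. The second sums to zero over each parity class, and so does the first when $q=1/2$. Consecutive atoms of $b_u+\Sigma_\nu$ in this range have masses $O(n^{-1/2})$, with ratio $1+O(n^{-3/5})$. So the change is $O(n^{-11/10})$, as claimed.

Comparing (3) for the two graphs and summing over good $\omega$, we obtain

$$P'(x,\text{good})=P(x,\text{good})\Big(1+\mu\sum_{uv\in F}\sigma_{uv}x_ux_v+o(\mu)\Big)=P(x,\text{good})\big(1+g(x)+o(\mu)\big).$$

Let $\mathcal B=\{x:P(x,\text{bad})+P'(x,\text{bad})>n^{-2}P(x)\}$. Then $P(\mathcal B)\le2n^2\,\mathbb P(\text{bad})=O(n^{-8})$, and $P'(\mathcal B)\le2P(\mathcal B)+\mathbb P(\text{bad})=O(n^{-8})$. Outside $\mathcal B$ we have $P'/P=1+g+o(\mu)$ with $g=O(\mu)$, so $R=o(\mu)$. □

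**Corollary 9.** *$\mathbb ER^2=o(\kappa)$ and $\mathbb ER=o(\kappa)$.*

*Proof.* By Lemma 8, the set $\mathcal B$ contributes $o(\kappa)$ to both expectations, and the first claim follows. Lemma 7 gives $\mathbb Ee^g=1+o(\kappa)$, while $\mathbb Ee^{g+R}=1$. Since $g$ is bounded and $\mathcal B$ is small under both laws,

$$\mathbb E[e^g(e^R-1);\mathcal B^c]=o(\kappa).$$

Outside $\mathcal B$ the integrand is $R+O(|gR|+R^2)$. As $\mathbb Eg^2=O(\kappa)$, the Cauchy–Schwarz inequality gives the second claim. □

### Finding a more likely graph

Let $M=m\kappa$, and let $L_F$ be the log-likelihood ratio of $G\triangle F$ to $G$ over $m$ rounds. Given positive constants $y_0,y_1,\gamma$, put

$$\Delta_F=\sum_{e\in F}\sigma_e\,(I_0-I_1)(y_e),\qquad J_i=M\big(I_i(y_i)+\gamma\big).$$

Let $\Gamma$ be the average of $\exp(\sum_{e\in F\cap F'}J_e)$ over all ordered pairs $(F,F')$ of moves of $G$.

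**Lemma 10.** *Suppose that $M\to\infty$ and that $G$ has at least one move. Then*

$$\mathbb P\big(L_F\ge M(\Delta_F-\gamma)\text{ for some move }F\big)\ge(1-o(1))\,e^{-O(M/n)}/\Gamma.$$

*Proof.* Let $T_e$ be the sum of $Z_e$ over the rounds, and define $h_e$ by $\Lambda_e'(h_e)=y_e$. Put

$$W_e=\exp\big(h_eT_e-m\psi_e(h_e)\big),\qquad W_F=\prod_{e\in F}W_e.$$

By Lemma 7, $\mathbb EW_F=e^{O(M/n)}$ for every set $F$ of at most eight pairs. For a move $F$, let $Q_F$ be the law with density $W_F/\mathbb EW_F$. The rounds remain independent under $Q_F$.

For fixed $h$, Lemma 7 gives

$$\ln\mathbb E_{Q_F}e^{hT_e}=M\big(\Lambda_e(h_e+h)-\Lambda_e(h_e)+o(1)\big)\qquad(e\in F).$$

Chernoff bounds with small $h$ of either sign show that $T_e/M\to y_e$ in $Q_F$-probability. Consequently $(\ln W_e)/M\to I_e(y_e)$. Likewise, the sum of $g$ over the rounds, divided by $M$, tends to $\Delta_F$.

The one-round density $\varphi$ of $Q_F$ is bounded, and $\mathbb E(\varphi-1)^2=O(\kappa)$ by Lemma 7. Corollary 9 then gives

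$$\mathbb E\varphi R=\mathbb ER+\mathbb E(\varphi-1)R=o(\kappa),\qquad \mathbb E\varphi R^2=o(\kappa).$$

By Chebyshev's inequality, the sum of $R$ over the rounds is $o(M)$ in $Q_F$-probability. Hence the event

$$\mathcal A_F=\{L_F\ge M(\Delta_F-\gamma)\}\cap\{W_e\le e^{J_e}\text{ for all }e\in F\}$$

has $Q_F(\mathcal A_F)=1-o(1)$.

Let $W$ be the average of $W_F\mathbf 1_{\mathcal A_F}$ over all moves. Then $\mathbb EW\ge(1-o(1))e^{-O(M/n)}$. Since $W_FW_{F'}=W_{F\cap F'}W_{F\cup F'}$, the bounds on $W_e$ in $\mathcal A_F$ give $\mathbb EW^2\le\Gamma e^{O(M/n)}$. The lemma follows from $\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2$. □

*Proof of Theorem 6.* An estimator may ignore rounds, so take $m=\lfloor(1-\eta)m_0\rfloor$. Then $M=\Theta(\ln(n/\delta))$. Put $\theta=1-\eta/2$. In each case we choose $y_0,y_1,\gamma$ so that the event in Lemma 10 gives a graph of strictly larger posterior probability than $G$. We also show that, with probability $1-o(1)$ over $G$,

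$$\Gamma\le1+o(\delta^{-\theta}).\tag{4}$$

This suffices. The maximum a posteriori estimator has the least average error, and it errs on that event. So every estimator has average error at least

$$(1-o(1))\,e^{-O(M/n)}\delta^{\theta}\ge(1-o(1))\,\delta^{1-\eta/4}>\delta,$$

where the last step uses $\delta\le\delta_0<1$. Below, $\zeta>0$ is a sufficiently small constant.

*Cases (A) and (B).* Take $y_0=\frac12+\zeta$, $y_1=\frac12-\zeta$ and $\gamma=\zeta/2$. Then $\Delta_F=|F|\zeta>\gamma$, so the event gives $L_F>0$, and the prior is uniform. Also $J_0=J_1=J$, where $J=M(\frac18+O(\zeta))$.

In case (A), $J\le\theta\ln(n^2/\delta)$ and $\Gamma\le1+O(e^J/k^2)$. In case (B), $3J\le\theta\ln(n^3/\delta)$. Distinct triples share at most one pair, and two random triples share a pair with probability $O(1/k)$. Thus $\Gamma\le1+O(e^J/k)+O(e^{3J}/k^3)$. Since $k=n^{1-o(1)}$, both bounds imply (4).

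*Case (C).* It is enough to argue along subsequences on which $y_*$ converges, say to $\bar y$. Take $y_0=y_1=\bar y+\zeta$ and $\gamma=\frac12\zeta\ln\lambda$. By (C),

$$M(I_0-I_1)(y_*)=-(1-\eta)\ln n+o(1)=\ln z+o(1).$$

The function $I_0-I_1$ has slope $\ln\lambda$, so $M(\Delta_F-\gamma)>\ln z$ for large $n$. A move divides the prior probability by $z$, so the event gives a larger posterior probability.

For $j<k/2$, the total weight of the matchings of size $j+1$, divided by that of the matchings of size $j$, is $z(k-j)^2/(j+1)\ge zk/4\to\infty$. Hence $|H|\ge k/2$ with probability $1-o(1)$, and then $\Gamma\le1+2e^{J_0}/k$. As $J_0\le\theta\ln(n/\delta)$, this gives (4).

*Case (D).* Take $y_0=\sqrt\lambda+\zeta$, $y_1=\sqrt\lambda-\zeta$ and $\gamma=\zeta\ln\lambda$. A move contains two edges and two non-edges, so $\Delta_F=4\zeta\ln\lambda>\gamma$, and the prior is uniform. Let $J=J_0+J_1$. Since $I_0(\sqrt\lambda)+I_1(\sqrt\lambda)=(\sqrt\lambda-1)^2$, we have $2J\le\theta\ln(n^2/\delta)$. Distinct moves share at most one pair, and two random moves share a pair with probability $O(1/k)$. Thus $\Gamma\le1+O(e^J/k)+O(e^{2J}/k^2)$, which gives (4). □

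## Conclusion

We have determined the worst-case sample complexity of the independent conversation model, up to a factor $1+o(1)$, for all fixed $p$ and $q$. When $q\in\{1/2,p\}$, a single edge can be changed without affecting any individual voting frequency, and deciding the pairs one at a time is optimal. For every other $q$, the frequencies act as checks on the degrees, and the threshold is set by triangles or by exchanges of two edges.

Our hard instances are nearly complete graphs. The sharp constants under a bound on the maximum degree remain open. So does the transition between cases (A) and (B) when $q$ tends to $1/2$ with $n$.
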